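# Minimax Rates for Wasserstein Training of Sequential Simulators with Heavy Tails and Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a sequential simulator with Lipschitz coefficients can be learned in Wasserstein distance. For $n$ paths with $p$ transitions in $\mathbb R^d$, noise of tail index $1+\alpha$, and data within $n^{-\beta}$ of an independent sample, Zhu, Liu and Zheng proved the rate $n^{-1/(3pd+6)}+n^{-2\alpha/(3pd+6)}+n^{-\beta}$, up to logarithms. We show that Wasserstein training with suitably chosen ReLU networks attains
$$n^{-p/(pd+2p-2)}+n^{-\alpha/(1+\alpha)}+n^{-\beta}$$
up to logarithms when $(p-2)d\ge4$, and that this is the minimax rate over the admissible noise laws. We also obtain the minimax rate for polynomially mixing training sequences, including long-range dependent ones. A companion bound covers every sequence length and allows latent coordinates.

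**Additional Key Words and Phrases:** Sequential simulator, Wasserstein training, minimax rate, heavy tails, mixing

## 1 INTRODUCTION

Simulation models for asset prices, traffic and service operations usually build a sample path one period at a time. The next state is the current state plus a drift and a state-dependent multiple of fresh noise. The user chooses the noise distribution, and the drift and volatility must be fitted to recorded paths. These paths may be heavy-tailed, partly observed, and dependent on one another.

Zhu, Liu and Zheng [17] represent the two unknown functions by neural networks and fit them by Wasserstein adversarial training. Their Theorem 3.3 bounds the expected Wasserstein error of the fitted path distribution by
$$O\big(n^{-\frac1{3pd+6}}(\log n)^{3/2}+n^{-\frac{2\alpha}{3pd+6}}+n^{-\beta}\big).\tag{1}$$
This leaves three questions. Must the exponent tend to zero as the paths get longer? What do heavy tails cost? What happens when the paths are cut from a single time series?

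We answer these questions with upper and lower bounds that match up to logarithms. In the setting of [17], the first exponent becomes $p/(pd+2p-2)$, which exceeds $1/(d+2)$ however long the paths are. The tail exponent becomes $\alpha/(1+\alpha)$. If the paths have mixing coefficients of order $k^{-s}$, the tail exponent is multiplied by $s/(1+s)$, while the first exponent changes only when $s<1$.

One line of earlier work estimates a distribution on $\mathbb R^D$ without using sequential structure. For $D>2$, the empirical measure has rate $n^{-1/D}$ plus a tail term [7], and generative adversarial networks (GANs) attain $n^{-1/D}$ up to logarithms for light tails [10]. Faster rates hold for smooth generators [14]. GANs trained on weakly dependent data are analyzed in [9, 12], and the trade-off between long-range dependence and entropy in empirical processes is studied in [6].

A second line uses the Markov property. For independent, fully observed paths in a cube with Wasserstein-Lipschitz kernels, [1, Theorem 6.1] and [3, Theorem 1.3] give the exponent $1/(d+\max\{d,2\})$. Minimax rates for conditional laws appear in [13]. These papers do not assume a known noise law. The work closest to our method is that of Chae [5], who takes as discriminators the Kantorovich potentials between pairs of candidate generators, in the spirit of [2, 16]. Applied to our model with bounded noise and independent data, that argument gives the exponent $1/(d+2)$. For independent data and light tails, our exponent exceeds all of these.

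We borrow the selection of potentials from [5, 16], dyadic shells from [7], blocking from [4], and moment matching from the theory of Gaussian mixtures [8]. Three further steps give the sharp rate. We select discriminators separately on each shell, at a resolution set by its effective sample size. We show that the last transition adds little entropy at each smoothing scale. For the lower bound, we build a simulator that stores its history in the digits of its current state.

Section 2 describes the model and Section 3 the estimator. Section 4 states and analyzes the results. The appendices prove two lemmas and the lower bound.

## 2 MODEL SETUP

Throughout, $|\cdot|$ is the largest absolute entry of a vector or matrix. Using Euclidean norms changes only constants. The simulator is
$$X_0=\xi_0,\qquad X_{k+1}=X_k+\mu(X_k)+\Sigma(X_k)\xi_{k+1},\quad k=0,\dots,p-1.\tag{2}$$
The variables $\xi_0\sim\nu_0$ in $\mathbb R^d$ and $\xi_1,\dots,\xi_p\sim\nu$ in $\mathbb R^{d'}$ are independent, and their laws are known.

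Write $g=(\mu,\Sigma)$. Let $\mathcal G$ be the set of $L$-Lipschitz maps $g:\mathbb R^d\to\mathbb R^{d\times(1+d')}$ with $|g|\le L$. The volatility may be degenerate. We write $X^g$ for the path driven by $g$, with the same noise for every $g$.

A fixed set of $D$ coordinates of the path is observed. They form a vector $S^g$ with law $\pi_g$. *Full observation* means $S^g=X^g$, which is the case treated in the proof of (1). The data $S_1,\dots,S_n$ have common law $\pi=\pi_{g^\circ}$ for an unknown $g^\circ$.

## 3 METHOD

### 3.1 Neural Network-integrated Simulator

The generator class $\Theta$ consists of the ReLU networks of a prescribed size that belong to $\mathcal G$. We draw $n$ independent copies of $(\xi_0,\dots,\xi_p)$ and let $\hat P_g$ be the empirical measure of the resulting copies of $S^g$. The empirical measure of the data is $P_n$. Neither the data nor the noise is truncated.

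### 3.2 Wasserstein Distance and Discriminator

For a function class $\mathcal F$, put $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}(Pf-Qf)$. The Wasserstein distance $W$ corresponds to all 1-Lipschitz functions. Given a class $\Psi$ of 1-Lipschitz ReLU networks, let $\hat g$ be any measurable solution, up to additive error $1/n$, of
$$\min_{g\in\Theta}\ \max_{f\in\Psi}\ \big(\hat P_gf-P_nf\big).\tag{3}$$
This is the training problem of [17], with different network classes. Our $\Psi$ is a finite set of networks sharing one architecture. It is chosen before the data are seen.

## 4 STATISTICAL PROPERTIES

### 4.1 Specific Assumption and Theorems

For a sequence $(Y_j)$, the mixing coefficient $b(k)$ is the maximum over $j$ of the total variation distance between the law of $((Y_i)_{i\le j},(Y_i)_{i\ge j+k})$ and the product of its two marginals. We call the sequence *$s$-mixing* if $b(k)\le Mk^{-s}$ for all $k\ge1$. The value $s=\infty$ means independence.

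**Assumption 1.** *For constants $L,M,\alpha\in(0,\infty)$ and $s,\beta\in(0,\infty]$:*

1. *The data can be coupled with an $s$-mixing sequence $\bar S_1,\dots,\bar S_n$, each of law $\pi$, so that $\frac1n\sum_j\mathbb E|S_j-\bar S_j|\le Mn^{-\beta}$.*
2. *$g^\circ\in\mathcal G$.*
3. *$\mathbb P(|\xi_k|>t)\le Mt^{-(1+\alpha)}$ for $t\ge1$ and $0\le k\le p$.*

The dependence condition of [17] requires the joint law of the data to be within $O(n^{1/2-\beta})$ of $\pi^{\otimes n}$ in Euclidean Wasserstein distance. By Cauchy–Schwarz, it implies condition 1 with $s=\infty$. For a fixed stationary sequence it forces $S_1$ and $S_2$ to be independent, so finite $s$ is a real extension. The density bound of [17] implies condition 3 for $k\ge1$. The case $k=0$ is implicit in their truncation estimate (27).

Define
$$\kappa=\max\Big\{2,1+\frac1s\Big\},\qquad \gamma(m)=\frac1{d+\kappa-\kappa d/m},\qquad \tau=\frac{\alpha}{(1+\alpha)(1+1/s)}.$$
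Constants $c,C>0$ depend only on $p,d,d',L,M,\alpha,s$.

**Theorem 4.1.** *Let Assumption 1 hold and $n\ge3$. In each case below there are classes $\Theta,\Psi$ of ReLU networks, of depth $O(\log n)$ and with size and weights polynomial in $n$, for which $\hat g$ satisfies the stated bound. The classes do not depend on $g^\circ$ or $\beta$.*

*(a) For any observation scheme with $D\ge\max\{d,2\}$,*
$$\mathbb E\,W(\pi,\pi_{\hat g})\le C(\log n)^C\big(n^{-\gamma(D)}+n^{-\tau}\big)+Cn^{-\beta}.$$

*(b) Under full observation, if $(p-2)d\ge4$,*
$$\mathbb E\,W(\pi,\pi_{\hat g})\le C(\log n)^C\big(n^{-\gamma(pd)}+n^{-\tau}+n^{-\beta}\big).$$

For the converse, let
$$\mathfrak R_n=\sup_{\nu_0,\nu}\ \inf_{\hat\pi}\ \sup\ \mathbb E\,W(\pi,\hat\pi).$$
The outer supremum is over laws satisfying condition 3. The estimator is arbitrary and knows these laws. The inner supremum is over $g^\circ$ and joint laws of the data satisfying conditions 1 and 2.

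**Theorem 4.2.** *Let $p\ge2$, $d'>d$, $L\ge12$, and let $M$ exceed a constant depending on $\alpha,s,d'$. Suppose that either the whole path, or all of it except $X_{p-1}$, is observed. For all large $n$,*
$$\mathfrak R_n\ge c\big(n^{-\gamma(pd)}+n^{-\tau}+n^{-\beta}\big).$$
*Moreover, there is one pair $(\nu_0,\nu)$ with compactly supported densities whose minimax risk is at least $n^{-\gamma(pd)}(\log n)^{-C}$ for all large $n$.*

Under the hypotheses of Theorems 4.1(b) and 4.2, the minimax exponent is therefore exactly
$$\min\Big\{\frac{p}{pd+\kappa(p-1)},\ \ \frac{\alpha}{1+\alpha}\cdot\frac{s}{1+s},\ \ \beta\Big\}.$$
Part (a) is also sharp when only $X_{p-1}$ is hidden, since then $D=pd$. The three terms have the following meaning.

- The first is the cost of learning the dynamics. For $p=15$, $d=3$ and $s\ge1$, its exponent is $15/73$. The corresponding exponent in (1) is $1/141$.
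- The second comes from large shocks that are too rare to appear in the sample. Mixing lets such shocks cluster, which makes them easier to miss.
- The third comes from a perturbation shared by all training paths.

For $s=\infty$, part (a) already improves on the first two terms of (1) for all $p,d,\alpha$. Indeed, $\gamma(D)>1/(d+2)$ and $\tau\ge\min\{1,\alpha\}/2$.

### 4.2 Analysis

We write $x\lesssim y$, or $x=\tilde O(y)$, for $x\le C(\log n)^Cy$. Put $q=1+\alpha$. Let $\lambda=\min\{\gamma(D),\tau\}$ in case (a), and $\lambda=\min\{\gamma(pd),\tau\}$ in case (b). Then
$$1/\lambda\ge\max\{d,\kappa\}\ \text{ in both cases},\qquad 1/\lambda\ge\kappa+d/q\ \text{ in case (b)}.\tag{4}$$

For the first inequality, let $m\ge\max\{d,2\}$. Then $1/\gamma(m)\ge d$. If $\kappa=2$ then $1/\gamma(m)\ge2$, and otherwise $1/\tau\ge\kappa$.

For the second, if $pd\alpha/q\ge\kappa$, then $1/\gamma(pd)\ge\kappa+d/q$. Suppose instead that $pd\alpha/q<\kappa$. If $\kappa=2$, then $1/\tau\ge q/\alpha>pd/2\ge d+2$. If $\kappa>2$, then $1/\tau=\kappa+\kappa/\alpha>\kappa+d/q$.

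For a radius $R\ge1$, define the effective sample size and the resolution
$$n_R=nR^{-q(1+1/s)},\qquad \epsilon_R=n_R^{-\lambda}.$$
Let $\mathcal R=\{1,2,4,\dots,B\}$ be the powers of two with $n_R\ge1$. Since $\lambda\le\tau$,
$$R^{-\alpha}\epsilon_R\le n^{-\lambda}\quad(R\in\mathcal R),\qquad B^{-\alpha}\le Cn^{-\lambda}.\tag{5}$$

#### 4.2.1 Decomposition of Error

Set
$$A_k=\prod_{i=0}^k(1+|\xi_i|),\qquad A=A_p,\qquad \rho(g,g')=\sup_x\frac{|g(x)-g'(x)|}{1+|x|}.$$

**Lemma 4.3.** *For $g,g'\in\mathcal G$, we have $|X^g_k|\le CA_k$ and $|X_k^g-X_k^{g'}|\le C\rho(g,g')A_k$. For $0<t\le n^2$,*
$$\mathbb P(A\ge t)\lesssim t^{-q},\qquad \mathbb E[A;A\ge t]\lesssim t^{-\alpha}.$$

*Proof.* Put $\delta_k=|X_k^g-X_k^{g'}|$. The first two claims follow by induction from
$$|X^g_{k+1}|\le|X^g_k|+Ld'(1+|\xi_{k+1}|),$$
$$\delta_{k+1}\le\delta_k+d'(1+|\xi_{k+1}|)\big(L\delta_k+\rho(g,g')(1+|X_k^g|)\big).$$
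Let $q'=q-\alpha/(2\log n)$. Integrating the tail bound gives $\mathbb E(1+|\xi_k|)^{q'}\le C\log n$, so $\mathbb EA^{q'}\lesssim1$ by independence. Markov's inequality finishes the proof, because $t^{q-q'}\le e^\alpha$. ∎

Call a class $\mathcal H$ of functions on $\mathbb R^D$ *local at $R$* if $\mathcal H=-\mathcal H$ and its members are 10-Lipschitz, vanish for $|x|\ge3R$, and, when $R>1$, vanish for $|x|\le R/4$. Such functions are bounded by $30R$. By Lemma 4.3, there is $c_0>0$ such that
$$|h(S^g)|\le CA\,\mathbf 1\{A\ge c_0R\},\qquad |h(S^g)-h(S^{g'})|\le C\rho(g,g')A\,\mathbf 1\{A\ge c_0R\}.\tag{6}$$
Abbreviating $d_{\mathcal H}(\pi_g,\pi_{g'})$ to $d_{\mathcal H}(g,g')$, we obtain
$$d_{\mathcal H}(g,g')\lesssim R^{-\alpha}\rho(g,g').\tag{7}$$

For a class $\mathcal U$, put $\|\mathcal U\|=\sup_{u\in\mathcal U}\|u\|_\infty$. Let $H(v,\mathcal U)$ be one plus the logarithm of its covering number at radius $v$ in the supremum norm.

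**Definition 4.4.** Let $\mathcal H$ be local at $R\in\mathcal R$. A finite set $\mathcal D\subset\mathcal H$ is a *dictionary* for $\mathcal H$ if

- (D1) $d_{\mathcal H}(g,g')\le d_{\mathcal D}(g,g')+\tilde O(n^{-\lambda})$ for all $g,g'\in\mathcal G$;
- (D2) $v\,(H(v,\mathcal D)/n_R)^{1/\kappa}\lesssim R\epsilon_R$ for $0<v\le\|\mathcal D\|$.

**Proposition 4.5.** *There are $O(\log^2n)$ local classes $\mathcal H_i$, each with a dictionary $\mathcal D_i$, such that*
$$W(\pi_g,\pi_{g'})\le\sum_id_{\mathcal H_i}(g,g')+\tilde O(n^{-\lambda})\qquad(g,g'\in\mathcal G).$$
*Every sum $\sum_ih_i$ with $h_i\in\mathcal H_i$ is $\Lambda$-Lipschitz, where $\Lambda=C$ in case (a) and $\Lambda=C\log n$ in case (b).*

We prove this in Section 4.2.4. Given the proposition, set
$$\mathcal F=\Big\{\Lambda^{-1}\sum_ih_i:\ h_i\in\mathcal D_i\Big\},\qquad\text{so that}\qquad \Lambda d_{\mathcal F}=\sum_id_{\mathcal D_i}.$$
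The class $\Psi$ is obtained by replacing each $f\in\mathcal F$ with a network within $2/n$ of it in supremum norm. Thus $\hat g$ minimizes $d_{\mathcal F}(\hat P_g,P_n)$ up to $9/n$. Define
$$\Delta=\max_{f\in\mathcal F}|(P_n-\pi)f|+\sup_{g\in\mathcal G}\max_{f\in\mathcal F}|(\hat P_g-\pi_g)f|.$$
For any $\tilde g\in\Theta$,
$$d_{\mathcal F}(\pi_{\hat g},\pi)\le d_{\mathcal F}(\hat P_{\hat g},P_n)+\Delta\le d_{\mathcal F}(\hat P_{\tilde g},P_n)+\Delta+\tfrac9n\le W(\pi_{\tilde g},\pi)+2\Delta+\tfrac9n.$$
Proposition 4.5 and (D1) now give
$$W(\pi_{\hat g},\pi)\le\Lambda\underbrace{W(\pi_{\tilde g},\pi)}_{\text{generator approximation error}}+\ 2\Lambda\underbrace{\Delta}_{\text{statistical error}}+\ \tilde O(n^{-\lambda}).\tag{8}$$

#### 4.2.2 Network Approximation

**Lemma 4.6.** *Let $0<\epsilon\le1$. The set $\mathcal G$ can be split into at most $\exp(C\epsilon^{-d}\log^2(2/\epsilon))$ parts of $\rho$-diameter at most $C\epsilon$. Each $g\in\mathcal G$ is within $\rho$-distance $C\epsilon$ of a ReLU network in $\mathcal G$ with $O(\epsilon^{-d}\log(2/\epsilon))$ nonzero parameters, depth $O(\log(2/\epsilon))$ and weights $O(1/\epsilon)$.*

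*Proof.* For each $T=1,2,4,\ldots\le2/\epsilon$, take an $\epsilon T$-net of $\{|x|\le2T\}$ with at most $C\epsilon^{-d}$ points. Let $Z$ be the union of these nets. Every $x$ with $|x|\le1/\epsilon$ is within $\epsilon(1+|x|)$ of $Z$. For other $x$, we have $|g(x)-g'(x)|\le2L\le2L\epsilon(1+|x|)$. Hence
$$\rho(g,g')\le\max_Z|g-g'|+2L\epsilon.$$
Rounding the values on $Z$ to multiples of $\epsilon$ gives the partition.

Define, entry by entry, the Lipschitz extension
$$\tilde g(x)=\min\Big\{L,\ \min_{z\in Z}\big(g(z)+L|x-z|\big)\Big\}.$$
It lies in $\mathcal G$ and agrees with $g$ on $Z$. Absolute values, and maxima and minima of two numbers, are ReLU networks of constant size. A binary tree of minima therefore computes $\tilde g$ within the stated bounds. ∎

We choose the size of $\Theta$ from this lemma with $\epsilon=n^{-\lambda}$.

For the discriminator, each $f\in\mathcal F$ is 1-Lipschitz and vanishes for $|x|\ge3B$. Let $\bar x$ be $x$ clipped to $[-3B,3B]^D$, and let $Z'$ be a grid of mesh $1/n$ in this cube. The network $x\mapsto\min_{z\in Z'}(f(z)+|\bar x-z|)$ is 1-Lipschitz and lies within $2/n$ of $f$ everywhere. It has polynomial size and logarithmic depth, and only its biases depend on $f$. These networks form $\Psi$.

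#### 4.2.3 Controlling Error Terms

By Lemmas 4.3 and 4.6, some $\tilde g\in\Theta$ has $W(\pi_{\tilde g},\pi)\lesssim n^{-\lambda}$. For $\Delta$ we use the following inequality, proved in Appendix A.

**Lemma 4.7.** *Let $Y_1,\dots,Y_n$ be identically distributed and $s$-mixing, and let $0<w\le1$. Let $\mathcal U$ be a class with $\|\mathcal U\|\le Cn$ whose members vanish outside a common set of probability $\tilde O(w)$. Then*
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1n\sum_ju(Y_j)-\mathbb Eu(Y_1)\Big|\lesssim\frac1n+w\sup_{1/n\le v\le\|\mathcal U\|}v\min\Big\{1,\Big(\frac{H(v,\mathcal U)}{nw^{1+1/s}}\Big)^{1/\kappa}\Big\}.$$

*Training data.* Replacing $S_j$ by $\bar S_j$ changes the first term of $\Delta$ by at most $Mn^{-\beta}$ in expectation. For a dictionary $\mathcal D$ at radius $R$, apply Lemma 4.7 with $w=R^{-q}$. By (D2) and (5), its contribution is $\lesssim1/n+R^{-\alpha}\epsilon_R\lesssim n^{-\lambda}$.

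*Simulated data.* Fix $\mathcal D$ at radius $R$, and split $h(S^g)$ according to the value of $A$. By (6), (5) and Lemma 4.3, the event $\{A\ge2B\}$ contributes $\lesssim n^{-\lambda}$. For $T\in\mathcal R$, consider the functions of the noise
$$\mathcal U_T=\big\{h(S^g)\mathbf 1\{T\le A<2T\}:\ h\in\mathcal D,\ g\in\mathcal G\big\}.$$
They vanish unless $2T>c_0R$. In that case, (6) and Lemma 4.6 give
$$H(v,\mathcal U_T)\lesssim H(v/2,\mathcal D)+(T/v)^d\qquad(1/n\le v\le\|\mathcal D\|\le CT).$$
An independent sample is $s$-mixing, so Lemma 4.7 applies with $w=T^{-q}$. Put $\bar d=\max\{d,\kappa\}$ and use $\min\{1,(x+y)^{1/\kappa}\}\le x^{1/\kappa}+y^{1/\bar d}$. The contribution of $\mathcal U_T$ is
$$\lesssim\frac1n+T^{-q}n_T^{-1/\kappa}\sup_{v\le\|\mathcal D\|}vH(v/2,\mathcal D)^{1/\kappa}+T^{-\alpha}n_T^{-1/\bar d}.$$
Since $\kappa\ge1+1/s$, we have $T^{-q}n_T^{-1/\kappa}\le CR^{-q}n_R^{-1/\kappa}$. The middle term is thus $\lesssim R^{-\alpha}\epsilon_R$ by (D2). The last term is at most $T^{-\alpha}\epsilon_T$ by (4).

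Summing over $T$ and over the dictionaries gives
$$\mathbb E\Delta\le\tilde O(n^{-\lambda})+Mn^{-\beta}.$$
With (8), this proves Theorem 4.1 once Proposition 4.5 is established.

#### 4.2.4 Balancing

We now prove Proposition 4.5. Dictionaries come from the selection argument of [5, 16].

**Lemma 4.8.** *Let $\mathcal H$ be a local class. If $\mathcal G$ splits into $N$ parts of $d_{\mathcal H}$-diameter at most $\delta>0$, then some $\mathcal D\subset\mathcal H$ with at most $N^2$ members satisfies $d_{\mathcal H}\le d_{\mathcal D}+5\delta$ on $\mathcal G\times\mathcal G$.*

*Proof.* Choose $g_i$ in the $i$th part, and $h_{ij}\in\mathcal H$ attaining $d_{\mathcal H}(g_i,g_j)$ up to $\delta$. For $g,g'$ in parts $i,j$,
$$d_{\mathcal H}(g,g')\le(\pi_{g_i}-\pi_{g_j})h_{ij}+3\delta\le(\pi_g-\pi_{g'})h_{ij}+5\delta.\qquad∎$$

*Shells.* For $R\in\mathcal R$, let $\mathcal H_R$ consist of the 5-Lipschitz functions that vanish for $|x|\ge2R$ and, if $R>1$, for $|x|\le R/2$. Put $\chi_R(x)=\min\{1,(2-|x|/R)_+\}$ and $\chi_{1/2}=0$.

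If $f$ is 1-Lipschitz and $f(0)=0$, then $f(\chi_R-\chi_{R/2})\in\mathcal H_R$. These pieces sum to $f\chi_B$, and $|f-f\chi_B|\le|x|\mathbf 1\{|x|>B\}$. By Lemma 4.3 and (5),
$$W(\pi_g,\pi_{g'})\le\sum_{R\in\mathcal R}d_{\mathcal H_R}(g,g')+\tilde O(n^{-\lambda}).\tag{9}$$
Fix $R$ and write $\epsilon=\epsilon_R$, so that $n_R^{-1/\kappa}=\epsilon^{1/(\lambda\kappa)}$.

*Case (a).* We use the classes $\mathcal H_R$ themselves. Lemmas 4.6 and 4.8, with (7) and (5), give a set $\mathcal D$ satisfying (D1) with log-cardinality $\lesssim\epsilon^{-d}$. The entropy bound for Lipschitz functions on a cube [11] gives $H(v,\mathcal H_R)\le C(R/v)^D$ for $v\le10R$. Hence
$$vH(v,\mathcal D)^{1/\kappa}\lesssim v\min\{\epsilon^{-d},(R/v)^D\}^{1/\kappa}\le CR\max\{1,\epsilon^{d/D-d/\kappa}\}.$$
Multiplying by $\epsilon^{1/(\lambda\kappa)}$ gives (D2), because $1/\lambda\ge\kappa$ and $1/\lambda\ge\kappa+d-\kappa d/D$.

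*Case (b).* Here $D=(p+1)d$. To replace it by $pd$, we split each shell by smoothing scale. Let $m=\lceil2\log_2n\rceil$ and $r=\epsilon^{1/p}$. For $u\le1$, put
$$K_uh(x)=\mathbb E\,h(x+U_1+\dots+U_m),$$
where the $U_i$ are independent and uniform on $[-uR/(4m),uR/(4m)]^D$. Set $K_2=0$.

Let $u$ range over $1,\frac12,\dots,u_*$, where $u_*\in[r,2r)$, and define
$$\mathcal H_{R,u}=\{K_uh-K_{2u}h:h\in\mathcal H_R\},\qquad \mathcal H_{R,*}=\{h-K_{u_*}h:h\in\mathcal H_R\}.$$
These classes are local at $R$, with $\|\mathcal H_{R,u}\|\le10uR$ and $\|\mathcal H_{R,*}\|\le10rR$. By telescoping, $d_{\mathcal H_R}\le d_{\mathcal H_{R,*}}+\sum_ud_{\mathcal H_{R,u}}$, so they can replace $\mathcal H_R$ in (9). The key estimate is proved in Appendix B.

**Lemma 4.9.** *Under full observation, for $1\le t\le n$, the set $\mathcal G$ splits into $\exp(\tilde O(u^{-pd}t^d))$ parts of $d_{\mathcal H_{R,u}}$-diameter $\lesssim R^{-\alpha}u^pt^{-q}+1/n$.*

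Take $t=(u^p/\epsilon)^{1/q}$. Lemma 4.8 and (5) give a set $\mathcal D$ satisfying (D1), and
$$vH(v,\mathcal D)^{1/\kappa}\lesssim Ru\,(u^{-pd}t^d)^{1/\kappa}\le R\max\{\epsilon^{1/p-d/\kappa},\ \epsilon^{-d/(q\kappa)}\}.$$
The last inequality holds because the middle expression is a multiple of a power of $u$, so it is largest at $u=r$ or $u=1$. Now (D2) follows from $1/\lambda\ge\kappa+d-\kappa/p$ and $1/\lambda\ge\kappa+d/q$.

For $\mathcal H_{R,*}$, select $\mathcal D$ as in case (a). Then (D1) holds, and $vH(v,\mathcal D)^{1/\kappa}\lesssim Rr\epsilon^{-d/\kappa}=R\epsilon^{1/p-d/\kappa}$ gives (D2).

Finally, every point has a neighborhood that meets the supports belonging to only boundedly many radii $R$. There is one class per radius in case (a), and there are $O(\log n)$ in case (b). This gives the stated values of $\Lambda$. ∎

## 5 CONCLUSION

Wasserstein training can learn a sequential simulator at a rate whose exponent stays bounded away from zero as the paths get longer. Theorems 4.1 and 4.2 identify how the best exponent depends on the state dimension, the path length, the tails and the dependence among the data.

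The results have three limitations. First, the discriminator set can have exponentially many members, and we give no efficient algorithm for (3) and no improved rate for the larger discriminator class of [17]. Second, optimality is in the worst case over admissible noise laws with $d'>d$. A particular law, such as the Gaussian, may permit a faster rate, and the law used for the tail lower bound depends on $n$. Third, for fully observed paths with $(p-2)d<4$ we prove only the upper bound in part (a), which need not match the lower bound.

## APPENDICES

## A PROOF OF LEMMA 4.7

Put $n'=nw^{1+1/s}$. First consider at most $e^H$ functions, with $H\ge1$, that are bounded by $v$ and vanish outside the given set. We claim that their expected maximal deviation is
$$\lesssim vw\min\{1,(H/n')^{1/\kappa}\}.\tag{10}$$
The bound $\tilde O(vw)$ is immediate, so assume $H\le n'$.

Cut the sample into consecutive blocks of length $\ell=\lceil(n/H)^{1/(1+s)}\rceil$, the last possibly shorter. By Berbee's coupling lemma [4], the odd blocks can be replaced by independent blocks with the same individual laws, each block being changed with probability at most $b(\ell)$. The same holds for the even blocks. The expected cost is at most $2vb(\ell)$.

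For each function $u$,
$$|\operatorname{Cov}(u(Y_i),u(Y_{i+k}))|\lesssim v^2\min\{w,k^{-s}\}.$$
A block sum therefore has variance $\lesssim\ell v^2V$, where $V=w+\sum_{k=1}^{\ell-1}\min\{w,k^{-s}\}$. Apply Bernstein's inequality and a union bound to the odd and even blocks separately. The expected maximal deviation is
$$\lesssim v\big(b(\ell)+\ell H/n+\sqrt{VH/n}\big).$$

The first two terms in parentheses are at most $C(H/n)^{s/(1+s)}=Cw(H/n')^{s/(1+s)}$. If $s<1$, then $V\le C\ell^{1-s}$, and the third term obeys the same bound. If $s\ge1$, then $V\lesssim w^{1-1/s}$, and the third term is $\lesssim w(H/n')^{1/2}$. This proves (10). For $s=\infty$, read $\ell=1$, $b(1)=0$ and $s/(1+s)=1$.

For a general class, let $v_i=2^{-i}\|\mathcal U\|$, for as long as $v_i\ge1/n$. Approximate each $u$ by a member $u_i$ of a minimal $v_i$-net, with $u_0=0$. The net members may be taken to vanish outside the given set. The increments $u_i-u_{i-1}$ are bounded by $3v_i$ and range over at most $e^{2H(v_i,\mathcal U)}$ functions. Summing (10) over the $O(\log n)$ levels, and adding the final approximation error $O(1/n)$, proves the lemma. ∎

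## B PROOF OF LEMMA 4.9

Let $h\in\mathcal H_{R,u}$. For $T=1,2,4,\ldots\le Rt$, define the disjoint events
$$E_T=\{T\le1+|\xi_p|<2T\}\cap\{A_{p-1}\le Rt/T\}.$$
We build one partition for their union and another for its complement.

### B.1 Large Noise

Outside $\bigcup_TE_T$, we have $A>Rt$. By Lemma 4.6, split $\mathcal G$ into $\exp(\tilde O(u^{-pd}t^d))$ parts of $\rho$-diameter at most $Cu^p/t$. For $g,g'$ in one part, (6) and Lemma 4.3 show that this event contributes
$$\lesssim(u^p/t)(Rt)^{-\alpha}=R^{-\alpha}u^pt^{-q}$$
to $|(\pi_g-\pi_{g'})h|$.

### B.2 Integrating Out the Last Transition

For $z=(x_0,\dots,x_{p-1},y)$, where $y$ is a $d\times(1+d')$ matrix, put
$$h_T(z)=\mathbb E\Big[h\Big(x_0,\dots,x_{p-1},\ x_{p-1}+T^{-1}y\tbinom{1}{\xi_p}\Big);\ T\le1+|\xi_p|<2T\Big].$$
Define
$$Z_T^g=\big(X_0^g,\dots,X_{p-1}^g,\ Tg(X^g_{p-1})\big),\qquad F_T^g=\Big\{A_{p-1}\le Rt/T,\ \max_{i<p}|X_i^g|\le3R\Big\}.$$
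By independence of $\xi_p$ and the support of $h$,
$$\mathbb E[h(X^g);E_T]=\mathbb E[h_T(Z_T^g);F_T^g].$$

Placing each derivative on a different uniform factor of the smoothing kernel gives $\|\partial^ah\|_\infty\le20R(4m/(uR))^{j}$ for multi-indices $a$ of order $j\le m$. The chain rule then gives $\|\partial^ah_T\|_\infty\le20R(8m/(uR))^{j}$.

Tile the $z$-space by cubes $Q$ of side $\ell=uR/(16m)$, with centers $z_Q$. By Taylor's theorem, on each cube
$$h_T(z)=\sum_{a\text{ of order}<m}c_{T,Q,a}\Big(\frac{z-z_Q}{\ell}\Big)^a+O(R2^{-m}),\qquad|c_{T,Q,a}|\le20R.\tag{11}$$
The remainder is $O(1/n)$.

### B.3 Counting Local Moments

Fix $g$ and $T$. We count the cubes that $Z_T^g$ can visit on $F_T^g$. The vector $(X_0,\dots,X_{p-2})$ meets at most $(CR/\ell)^{(p-1)d}$ cubes. Since $|X_{p-1}|\le CRt/T$, the range of $X_{p-1}$ is covered by $(CRt/\ell)^d$ cubes of side $\ell/T$. The map $x\mapsto(x,Tg(x))$ sends each of these to a set of diameter at most $C\ell$. Thus $Z_T^g$ visits $\tilde O(u^{-pd}t^d)$ cubes.

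For every $g$, the visited cubes meet $\{|z|\le Cn^2\}$, and $\ell\ge1/(16mn)$. They therefore belong to one fixed list of at most $n^C$ cubes. Consider the vector of local moments
$$\mathbb E\Big[\Big(\frac{Z_T^g-z_Q}{\ell}\Big)^a;\ F_T^g,\ Z_T^g\in Q\Big]\in[-1,1],$$
indexed by $T$, by $Q$ in this list, and by $a$ of order less than $m$. It has $N_0\le n^C$ entries, of which $\tilde O(u^{-pd}t^d)$ are nonzero.

Round each entry toward zero to a multiple of $1/(n^2N_0)$. Counting the positions and values of the nonzero entries shows that there are at most $\exp(\tilde O(u^{-pd}t^d))$ rounded vectors. If $g$ and $g'$ have the same rounded vector, then by (11) the events $E_T$ together contribute $\tilde O(1/n)$ to $|(\pi_g-\pi_{g'})h|$.

Neither this partition nor that of Section B.1 depends on $h$. Their common refinement proves the lemma. ∎

## C PROOF OF THEOREM 4.2

It suffices to bound $\mathfrak R_n$ below by each term separately. We use two standard facts [15, Chapter 2].

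- *Le Cam:* two targets at distance $\delta$, whose sample laws have total variation distance at most $v$, force risk at least $\delta(1-v)/4$.
- *Assouad:* if sample laws indexed by $\{0,1\}^I$ have total variation distance at most $1/2$ for neighboring indices, the minimax expected Hamming error is at least $|I|/4$.

We bound total variation distances and mixing coefficients for full paths, and we separate the targets without using $X_{p-1}$. The arguments therefore cover both observation schemes. Every noise law $\nu$ below is symmetric and has a density. For $s=\infty$, the examples also satisfy the original assumptions of [17].

### C.1 Hiding Rare Components

**Lemma C.1.** *Suppose $\pi=m_0Q_0+\sum_{z\ne0}m_zQ_z$ is a finite mixture with $m_0\ge1-\eta$, where $0<\eta\le1$. There is a stationary $s$-mixing sample with marginal $\pi$ whose joint law changes by at most $m_z(1+n\eta^{1/s})$ in total variation when only $Q_z$ is changed.*

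*Proof.* Put $\theta=\eta^{1/s}$. Draw a first label from the weights $(m_z)$. At each later step, redraw the label with probability $\theta$ and otherwise keep it. Given the labels, draw the observations independently from the corresponding components.

The mixing coefficients are at most those of the label chain, which equal
$$(1-\theta)^k\Big(1-\sum_zm_z^2\Big)\le2\eta e^{-k\theta}\le2(s/e)^sk^{-s}.$$
For $s=\infty$, the sample is independent. The component $Q_z$ is used only if its label is drawn, which has probability at most $m_z(1+n\theta)$. ∎

### C.2 The Dynamics Term

Let $0<r\le1$, and put $a=r/8$, $\delta=a^p$ and $\sigma=r/16$. Suppose that $\nu_0$ is supported in $[-1,1]^d$ and has the following property:

> (∗) There is an $r$-separated set $Z\subset[-1,1]^d$ of $K$ points such that each cube $\{|x-z|\le\delta/4\}$, $z\in Z$, has mass $w/K$, and the cube $\{|x-z|<r/2\}$ carries no other mass.

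Take $\xi_0=U_0$ and $\xi_k=(U_k,V_k)$. Here $U_k\sim\nu_0$, and $V_k$ is independent with density $\varphi(v)=\frac32(1-|v|)_+^2$. Any further noise coordinates are uniform on $[-1,1]$ and unused.

Put $N=K^p$ and $\eta=r^{p-1}$. We show that
$$N\ge8\ \text{ and }\ n\eta^\kappa\le N/8\quad\Longrightarrow\quad\text{minimax risk}\ge cw^pr^p.\tag{12}$$

*The simulators.* For $z=(z_0,\dots,z_{p-1})\in Z^p$, let $y(z)=\sum_ka^{p-1-k}z_k$. Considering the last index at which $z\ne z'$ differ gives
$$|y(z)-y(z')|\ge a^{p-1}(r-4a)=4\delta.$$
For $\omega\in\{0,1\}^{Z^p}$, the function
$$\psi_\omega(y)=\sum_z\omega_z(\delta-|y-y(z)|)_+$$
is therefore 1-Lipschitz with values in $[0,\delta]$.

Put $o_k=10ke_1$. On the cube $\{|x-o_k|\le2\}$, define
$$\mu(x)=o_{k+1}+a(x-o_k)-x,\qquad\Sigma=(I_d,0)\qquad(0\le k\le p-2),$$
$$\mu(x)=\psi_\omega(x-o_{p-1})e_1,\qquad\Sigma=(0,\sigma e_1)\qquad(k=p-1).$$
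These coefficients are bounded by 12 and are 4-Lipschitz on the union of the cubes. Entrywise Lipschitz extension and clipping give $g_\omega\in\mathcal G$.

The variables $Y_k=X_k-o_k$ satisfy $Y_0=U_0$ and $Y_k=aY_{k-1}+U_k$ for $1\le k\le p-1$. In particular $|Y_k|\le2$, so the path stays in the intended cubes. Only the last step depends on $\omega$:
$$X_p=X_{p-1}+(\psi_\omega(Y_{p-1})+\sigma V_p)e_1.$$

*Separation.* Let $\mathbf U=(U_0,\dots,U_{p-1})$. Let $e\in\mathbb R^{pd}$ be the first coordinate vector of the last block. The vector
$$G=(U_0,\dots,U_{p-2},\ X_p-o_{p-1}-aY_{p-2})=\mathbf U+(\psi_\omega(Y_{p-1})+\sigma V_p)e$$
is a 2-Lipschitz function of $(X_0,\dots,X_{p-2},X_p)$. It satisfies $|G-\mathbf U|\le5r/64$.

Define
$$\zeta(x)=\langle x,e\rangle\min\{1,(2-8|x|/r)_+\},\qquad f(x)=\sum_z(\omega_z-\omega_z')\zeta(x-z).$$
The summands have disjoint supports, and $f$ is 3-Lipschitz. Drive both simulators with the same noise.

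If $|\mathbf U-z|\le\delta/4$ for some $z$, then $|Y_{p-1}-y(z)|\le\delta/2$, and both values of $G$ lie within $r/8$ of $z$. Hence
$$f(G^\omega)-f(G^{\omega'})\ge\tfrac\delta2\mathbf 1\{\omega_z\ne\omega'_z\}.$$
Otherwise, by (∗), $\mathbf U$ is almost surely at distance at least $r/2$ from $Z^p$, and both values of $f$ vanish. Therefore
$$W(\pi_{g_\omega},\pi_{g_{\omega'}})\ge\frac{\delta w^p}{12N}\sum_z\mathbf 1\{\omega_z\ne\omega_z'\}.\tag{13}$$

*Testing.* The events $B_z=\{|Y_{p-1}-y(z)|<\delta\}$ are disjoint. So the set $I$ of indices with $\mathbb P(B_z)\le2/N$ has at least $N/2$ members. Fix $\omega_z=0$ outside $I$. Flipping one bit $z\in I$ affects the path only on $B_z$, where it amounts to shifting $V_p$ by at most $\delta/\sigma\le\eta/4$.

If $s\ge1$, use independent data. Since $\int((\sqrt\varphi)')^2=3$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between neighboring sample laws is at most
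$$n\cdot\frac2N\cdot3(\eta/4)^2\le\frac14.$$
Their total variation distance is thus at most $1/2$.

If $s<1$, note that such a shift changes the law of $V_p$ by at most $\frac32\cdot\frac\eta4\le\eta$ in total variation. On $B_z$, the two possible conditional laws of the last step therefore share a component of mass $1-\eta$. The path law can consequently be written as
$$m_0Q_0+\sum_zm_zQ_{z,\omega_z},\qquad m_z=\eta\,\mathbb P(B_z),$$
where $Q_0$ does not depend on $\omega$. Lemma C.1 gives samples whose neighboring laws have total variation distance at most $2(\eta+n\eta^\kappa)/N\le1/2$.

In either case, project an arbitrary estimator onto the nearest $\pi_{g_\omega}$. This at most doubles its error. Assouad's lemma and (13) prove (12).

*Choice of the noise law.* Take $Z=r\mathbb Z^d\cap[-\frac12,\frac12]^d$, and let $\nu_0$ be uniform on the small cubes in (∗). Then $w=1$ and $K\ge(2r)^{-d}$. With $r=cn^{-1/(pd+\kappa(p-1))}$ and $c$ small, (12) gives $\mathfrak R_n\ge cn^{-\gamma(pd)}$.

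To obtain one law for all $n$, let $r_i=2^{-i}$ and
$$Z_i=\Big\{z\in r_i\mathbb Z^d\cap[-\tfrac12,\tfrac12]^d:\ \tfrac1{2i+1}\le|\langle z,e_1\rangle|\le\tfrac1{2i}\Big\}.$$
For $i\ge i_0$, with $i_0$ large, the $r_i/2$-neighborhoods of these sets are disjoint, and $K_i\ge ci^{-2}r_i^{-d}$. Mix the corresponding uniform laws with weights $w_i\propto i^{-2}$. The mixture satisfies (∗) at every level $i\ge i_0$.

Choose the least $i$ for which the hypotheses of (12) hold. Then $i=O(\log n)$, and for large $n$ minimality gives $r_i\ge n^{-1/(pd+\kappa(p-1))}(\log n)^{-C}$. This proves the last assertion of the theorem.

### C.3 The Tail Term

Let $\eta=\frac14n^{-1/(1+1/s)}$ and $T=\eta^{-1/q}$. Take $X_0=0$, $\mu=0$, and independent noise coordinates. All are uniform on $[-1,1]$, except that the second is replaced, with probability $\eta/p$, by a variable uniform on $\{T\le|v|\le2T\}$. Condition 3 holds with $M=2^q$. The density on this outer set is at most $C|v|^{-2-\alpha}$.

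Compare $\Sigma=e_1e_1^\top$ with $\Sigma'=e_1e_2^\top$. The path laws satisfy $\pi'=(1-\eta)\pi+\eta Q$ for some law $Q$. Lemma C.1 gives samples at total variation distance at most $\eta+n\eta^{1+1/s}\le1/2$.

The 1-Lipschitz function $(|X_p|-p)_+$ vanishes under $\pi$. Under $\pi'$, it is at least $T-2p$ when exactly one replacement occurs, and this has probability at least $\eta/2$. For large $n$, we get $W(\pi,\pi')\ge\eta T/4\ge cn^{-\tau}$. Le Cam's bound gives $\mathfrak R_n\ge cn^{-\tau}$.

### C.4 The Perturbation Term

Let $\beta<\infty$ and $\delta=n^{-\beta}/(2p)$. Take standard Gaussian noise, $X_0=0$, $\Sigma=e_1e_1^\top$, and $\mu=\iota\delta e_1$ with $\iota\in\{0,1\}$. At step $k$ of path $j$, let the first noise coordinate be
$$\sqrt{1-\delta^2}\,G_{j,k}+\delta G_k,$$
where all the $G$'s are independent standard normal variables. Each path has the required law.

Couple the paths with the independent ones driven by the $G_{j,k}$. The expected squared Euclidean distance is at most $2p^2\delta^2$ per path. So the dependence condition of [17] holds, and hence so does condition 1.

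Changing $\iota$ amounts to shifting $(G_1,\dots,G_p)$ by $(1,\dots,1)$. The total variation distance between the two sample laws is therefore at most a constant below one that depends only on $p$. The means of $X_p$ differ by $p\delta$, so Le Cam's bound gives $\mathfrak R_n\ge cn^{-\beta}$. ∎
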